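\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{question}{Question}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{notation}{Notation}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\relu}{{\rm ReLU}}
\newcommand{\Conv}{{\rm Conv}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{The Number of ReLU$^2$ Neurons Needed to Represent\\ Finite Elements on Arbitrary Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
He and Xu showed that deep neural networks combining ReLU and ReLU$^2$ represent all Lagrange finite element functions. We ask how many of the neurons have to use ReLU$^2$. In the known constructions this number grows with the mesh. We prove that it can be bounded in terms of the dimension $d$ and the order $k$ alone, and we estimate the best such bound $Q(d,k)$. For quadratic elements, $2d-1\le Q(d,2)\le 2d$, although a single quadratic polynomial never needs more than $d$. For fixed $d$, we obtain the sharp asymptotic formula $Q(d,k)\sim\sqrt{2\dim\mathbb P_k}$. For fixed $k\ge2$, the order of $Q(d,k)$ is $d^{\lceil k/2\rceil}$. As an application, ReLU networks approximate finite element functions on any simplicial mesh $\T$ to relative accuracy $\varepsilon$ with $\mathcal O(\#\T+\log(1/\varepsilon))$ parameters.
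\end{abstract}

\section{Introduction}
Exact representation theorems allow results on finite elements to be transferred to deep neural networks (DNNs). With the activation $\relu(t)=\max\{0,t\}$, DNNs produce precisely the continuous piecewise linear functions~\cite{arora}, and they represent linear finite elements efficiently~\cite{hlxz,longo}. Elements of higher order require a second nonlinearity. He and Xu~\cite{hexu} wrote each Lagrange basis function as a product of piecewise linear factors and evaluated the products with $\relu^2$. Opschoor and Schwab~\cite{os} obtained exact emulations with the same two activations. More recently, Hu, Jin and Xu~\cite{hjx} gave representations with two hidden layers using a threshold activation, and Hu and Xu~\cite{huxu} determined the optimal depth for networks with powers of ReLU. In these constructions, each basis function or each element has its own power neurons. Their number therefore grows at least linearly with the mesh.

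The corresponding count for a single polynomial is a classical subject in algebraic complexity. Paterson and Stockmeyer~\cite{ps} showed that, when linear operations are free, the worst univariate polynomials of degree $k$ take on the order of $\sqrt k$ multiplications. In $d$ variables, the lower bound is roughly the square root of the number of coefficients~\cite{ckw}, and Lovett~\cite{lovett} attained it up to a factor polynomial in $d$ and $k$.

These two lines of work settle two extreme cases:
\begin{enumerate}
\item At order one, no multiplication is needed, whatever the mesh.
\item On one element, far fewer multiplications are needed than there are degrees of freedom.
\end{enumerate}
This leads to the question studied here.
\begin{question}
In a DNN that represents a Lagrange finite element function, how many neurons have to use $\relu^2$? Does the mesh affect this number?
\end{question}

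We use the class $\Sigma^{1,2}_{n_{1:L}}$ of \cite{hexu}. It consists of the fully connected DNNs with hidden widths $n_1,\ldots,n_L$ and an affine output layer, in which every neuron has its own activation
\[
\sigma(t)=a\,\relu(t)+b\,\relu^2(t),\qquad a,b\in\R .
\]
\begin{notation}
A neuron is \emph{quadratic} if $b\neq0$. For a function $u$ on a compact set, $\mu(u)$ is the least number of quadratic neurons in a network, of any depth and widths, that equals $u$ on this set. Let $V_k(\T)$ be the Lagrange space of order $k$ on a simplicial mesh $\T$, and put
\[
Q(d,k):=\sup\left\{\mu(u)~:~u\in V_k(\T),\ \T\text{ a simplicial mesh in }\R^d\right\}.
\]
\end{notation}

\begin{theorem}\label{thm:main}
Let $d\ge1$, $k\ge2$ and $N=\binom{d+k}{d}$.
\begin{enumerate}
\item[(i)] $2d-1\le Q(d,2)\le 2d$.
\item[(ii)] For fixed $d$, we have $Q(d,k)=(1+o(1))\sqrt{2N}$ as $k\to\infty$.
\item[(iii)] There are $c_k,C_k>0$ such that $c_k\,d^{\lceil k/2\rceil}\le Q(d,k)\le C_k\,d^{\lceil k/2\rceil}$.
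\item[(iv)] For all $d$ and $k$, we have $\sqrt{2N}-d-2\le Q(d,k)\le4(d+k+5)^{7/2}\sqrt N$.
\end{enumerate}
The upper bounds in (i) and (ii) are attained with at most $C(d,k)\,\#\T$ nonzero parameters.
\end{theorem}

No convexity or shape regularity is assumed. For example, six quadratic neurons suffice for every $P_2$ function on every tetrahedral mesh.

All elements must share the same few quadratic neurons, and the difficulty is that the input of a neuron is a continuous function. The computations on adjacent elements must therefore agree, step by step, on their common face. Part (i) shows that this constraint has a price, since a single quadratic polynomial needs at most $d$ quadratic neurons. Part (ii) shows that the price becomes negligible at high order, since the lower bound there already holds on one element.

The paper proceeds as follows. Section~\ref{sec:pre} relates networks to compatible computations on the elements. Section~\ref{sec:quad} treats quadratic elements, and Section~\ref{sec:high} treats elements of any order. Section~\ref{sec:app} gives the application to ReLU networks, and Section~\ref{sec:end} lists what remains open.

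\section{Preliminaries}\label{sec:pre}
This section fixes the notation and proves the two lemmas behind all our upper and lower bounds.

\paragraph{Colored meshes and the geometric decomposition.}
An \emph{$n$-complex} is a finite set $\T$ of $n$-simplices in a Euclidean space, any two of which are disjoint or meet in a common face. A simplicial mesh is a $d$-complex in $\R^d$. We write $\Omega$ for the union of the simplices and $\phi_v$ for the piecewise linear nodal function of a vertex $v$. The space $V_k(\T)$ consists of the continuous functions on $\Omega$ whose restriction to each $T\in\T$ lies in $\mathbb P_k$, the polynomials of degree at most $k$.

An $n$-complex is \emph{colored} if its vertices carry colors $0,\ldots,n$ and each simplex has one vertex of each color. The barycentric subdivision of a mesh is colored by the dimensions of the faces and has $(d+1)!\,\#\T$ elements. We may therefore assume that meshes are colored when proving upper bounds. Put
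\[
\lambda_i=\sum_{v\text{ of color }i}\phi_v,\qquad \lambda_S=\prod_{i\in S}\lambda_i\quad\text{for }\emptyset\ne S\subseteq\{0,\ldots,d\}.
\]
The $\lambda_i$ are continuous on $\Omega$ and restrict to the barycentric coordinates of every element. Let $T_S$ be the face of $T$ with color set $S$. If $T_S\ne T'_S$, then $T\cap T'$ lacks some color of $S$. Hence
\begin{equation}\label{eq:dichotomy}
T_S=T'_S\qquad\text{or}\qquad \lambda_i=0\text{ on }T\cap T'\text{ for some }i\in S.
\end{equation}

We use two standard forms of the geometric decomposition of $u\in V_k(\T)$; see \cite{afw}. Let $\mathbb T_k^d=\{\alpha\in\mathbb N^{d+1}:|\alpha|=k\}$. The first is the Bernstein form
\begin{equation}\label{eq:bernstein}
u|_T=\sum_{\alpha\in\mathbb T_k^d}c_{T,\alpha}\lambda^\alpha,
\end{equation}
in which $c_{T,\alpha}$ depends only on $\alpha$ and the face $T_{\supp\alpha}$. The second is
\begin{equation}\label{eq:bubble}
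u|_T=\sum_{S\neq\emptyset}\lambda_S\,P_{T_S}\big((\lambda_i)_{i\in S\setminus\{\min S\}}\big),
\end{equation}
with one polynomial $P_f\in\mathbb P_k$ for each face $f$ of the mesh. To obtain it, subtract the terms in order of increasing $\#S$. At each stage the remainder vanishes on $\partial T_S$, so it is divisible by $\lambda_S$ on $T_S$.

\paragraph{Networks and programs.}
We have $\mu(u)\le m$ if and only if there are ReLU networks $F_1,\ldots,F_{m+1}$ such that
\begin{equation}\label{eq:normal}
z_j=F_j(x,z_1^2,\ldots,z_{j-1}^2)\quad(1\le j\le m+1),\qquad z_{m+1}=u\ \text{ on }\Omega.
\end{equation}
Indeed, given a network, order its quadratic neurons by layer and let $z_j$ be the ReLU of the input of the $j$-th one. That neuron then outputs $az_j+bz_j^2$. Conversely, $z^2=\relu^2(\relu(z)+\relu(-z))$, and $t=\relu(t)-\relu(-t)$ carries values between layers. In particular, $\mu$ is subadditive.

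\begin{definition}
A \emph{program} of length $m$ is a sequence of polynomials $z_1,\ldots,z_m$ with $z_j\in W_{j-1}$, where
\[
W_j={\rm span}\{1,x_1,x_2,\ldots,z_1^2,\ldots,z_j^2\}.
\]
It \emph{computes} every polynomial in $W_m$.
\end{definition}
A product costs two squarings, since $4fg=(f+g)^2-(f-g)^2$. Replacing each $z_j$ by $z_j-z_j(0)$ does not change the spaces $W_j$. We call the resulting program \emph{normalized}.

\paragraph{Gluing and restricting.}
Write each $T\in\T$ as an intersection of half-spaces $\{\ell_{T,i}\ge0\}$, and put $\delta_T=\sum_i\relu(-\ell_{T,i})$. The formula in the next lemma is a version of McShane's Lipschitz extension~\cite{mcshane}.

\begin{lemma}\label{lem:glue}
Let $\T$ be an $n$-complex.
\begin{enumerate}
\item[(a)] Let $g:\Omega\to\R^r$ and $w:\Omega\to\R$ be Lipschitz on each simplex. Suppose that $w=A_T(x,g)$ on each $T\in\T$, with $A_T$ affine. Then, for large $C$,
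\begin{equation}\label{eq:min}
w=\min_{T\in\T}\left\{A_T(x,g)+C\delta_T(x)\right\}\quad\text{on }\Omega.
\end{equation}
Thus $w$ is a ReLU network in $(x,g)$. On a mesh in $\R^d$, this network has at most $C(d,r)\,\#\T$ nonzero parameters.
\item[(b)] Let $u\in V_k(\T)$. Suppose that each $u|_T$ is computed by a program $z_1^T,\ldots,z_m^T$, and that $z_j^T=z_j^{T'}$ on $T\cap T'$ for all $j,T,T'$. Then $\mu(u)\le m$. On a mesh in $\R^d$, at most $C(d,m)\,\#\T$ nonzero parameters are needed.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Fix $T$ and $T'$. The function $w-A_T(x,g)$ is Lipschitz on $T'$ and vanishes on $T\cap T'$. By Hoffman's bound~\cite{hoffman}, the distance to a nonempty polyhedron is at most a constant times the total violation of its defining inequalities. So if $T\cap T'\neq\emptyset$, then ${\rm dist}(x,T\cap T')\le C'\delta_T(x)$ on $T'$. Otherwise $\delta_T$ has a positive minimum on $T'$. In both cases $|w-A_T(x,g)|\le C\delta_T$ on $T'$ for large $C$.

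Every term in \eqref{eq:min} is therefore at least $w(x)$, with equality when $x\in T$. A binary tree of pairwise minima gives the parameter count.

(b) The $z_j^T$ define continuous functions $z_j$ on $\Omega$. Put $z_{m+1}=u$, and apply (a) with $w=z_j$ and $g=(z_1^2,\ldots,z_{j-1}^2)$ to obtain \eqref{eq:normal}.
\end{proof}

\begin{remark}
Computing all monomials of degree at most $k$ in $\lambda_1,\ldots,\lambda_d$, in the same way on every element, already gives the mesh-independent bound $Q(d,k)\le2N$.
\end{remark}

For the converse, fix a representation \eqref{eq:normal}. Each choice $\pi$ of one affine piece of every $F_j$ defines a program $z_1^\pi,\ldots,z_m^\pi$ and a polynomial $z_{m+1}^\pi$ that it computes. The finitely many closed sets
\[
X_\pi=\{x\in\Omega~:~z_j(x)=z_j^\pi(x)\text{ for }1\le j\le m+1\}
\]
cover $\Omega$.

\begin{lemma}\label{lem:cover}
Let $\T$ be a mesh and $u\in V_k(\T)$. Each $T\in\T$ is covered by those $X_\pi$ for which $z_{m+1}^\pi$ is the polynomial $u|_T$. In particular, $u|_T$ is computed by a program of length $\mu(u)$.
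\end{lemma}
\begin{proof}
If finitely many closed sets cover a simplex, then those with nonempty interior in the simplex still cover it. If $X_\pi\cap T$ has nonempty interior, the polynomials $z^\pi_{m+1}$ and $u|_T$ coincide.
\end{proof}

\section{Quadratic elements on arbitrary dimensions}\label{sec:quad}
In this section, we prove Theorem~\ref{thm:main}(i). The upper bound is stated for complexes because Section~\ref{sec:high} needs that generality.

\paragraph{A formulation with $2d$ squares.}
\begin{theorem}\label{thm:upper2}
If $\T$ is an $n$-complex and $u\in V_2(\T)$, then $\mu(u)\le2n$. On a mesh in $\R^d$, at most $C(d)\,\#\T$ nonzero parameters are needed.
\end{theorem}

For a symmetric matrix $G$ indexed by the vertices, let $q_G=\sum_{v,v'}G_{vv'}\phi_v\phi_{v'}$.

\begin{lemma}\label{lem:ortho}
If $G$ is sufficiently close to the identity matrix $I$, then $\mu(q_G)\le n$.
\end{lemma}
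\begin{proof}
Identify $x\in\Omega$ with the vector $(\phi_v(x))_v$, so that $q_G(x)=\langle x,x\rangle_G$. For each face $f$, let $c_f$ be the point of least $G$-norm in the affine hull of $f$, and put $r_f=\langle c_f,c_f\rangle_G$. By minimality,
\begin{equation}\label{eq:foot}
\langle y,c_f\rangle_G=r_f\qquad\text{for all }y\in f.
\end{equation}
For $G=I$, the point $c_f$ is the barycenter of $f$. Hence, for $G$ near $I$, it lies in the relative interior of $f$. The simplices $\Conv(c_{f_0},\ldots,c_{f_n})$, where $f_0\subset\cdots\subset f_n$ and $\dim f_i=i$, then form a subdivision of $\T$. We give $c_f$ the color $\dim f$.

Let $\lambda_0,\ldots,\lambda_n$ be the color functions of this subdivision, and put $Z_i=\lambda_0+\cdots+\lambda_i$. Thus $Z_{-1}=0$ and $Z_n=1$. On $\Conv(c_{f_0},\ldots,c_{f_n})$ we have $x=\sum_i\lambda_ic_{f_i}$, and \eqref{eq:foot} gives
\begin{equation}\label{eq:squares}
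q_G=\sum_{i,j=0}^n\lambda_i\lambda_j\,r_{f_{\max\{i,j\}}}
=\sum_{i=0}^nr_{f_i}\left(Z_i^2-Z_{i-1}^2\right)
=r_{f_n}+\sum_{i=0}^{n-1}\left(r_{f_i}-r_{f_{i+1}}\right)Z_i^2 .
\end{equation}
The $Z_i$ are continuous on $\Omega$ and affine on each simplex of the subdivision. So Lemma~\ref{lem:glue}(b) applies with $m=n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper2}]
The products $\phi_v\phi_{v'}$ span $V_2(\T)$, so $u=q_A$ for a symmetric matrix $A$. For small $\varepsilon>0$, apply Lemma~\ref{lem:ortho} to both terms of $u=(q_{I+\varepsilon A}-q_I)/\varepsilon$. Each of the two subdivisions has $(n+1)!\,\#\T$ simplices, which gives the parameter count.
\end{proof}

\begin{remark}
The idea of Lemma~\ref{lem:ortho} comes from paper folding. Zalgaller~\cite{zalgaller} used circumcentric subdivisions to map polyhedral spaces of small dimension $n$ into $\R^n$ by piecewise isometries, and Krat~\cite{krat} extended his theorem to all $n$; see also~\cite{py}. That theorem gives another route to the bound $2n$. Allowing the coefficients in \eqref{eq:squares} to vary between simplices is what makes our formula explicit and the network size linear.
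\end{remark}

\paragraph{A function that needs $2d-1$ squares.}
Let $T_0=\Conv(0,e_1,\ldots,e_d)$. For $1\le i\le d-1$, let $T_i$ be the mirror image of $T_0$ in the hyperplane $x_{i+1}=0$. These $d$ simplices form a mesh.

\begin{theorem}\label{thm:lower2}
On this mesh, the $P_2$ function
\begin{equation}\label{eq:example}
u(x)=\relu^2(x_d)+\sum_{i=1}^{d-1}x_i\,\relu(-x_{i+1})
\end{equation}
satisfies $\mu(u)=2d-1$.
\end{theorem}

The pieces of $u$ are
\[
u|_{T_0}=x_d^2,\qquad u|_{T_i}=x_d^2-x_ix_{i+1}\quad(1\le i\le d-2),\qquad u|_{T_{d-1}}=-x_{d-1}x_d\quad(d\ge2).
\]
Each of them alone needs at most three quadratic neurons. We write $\R^i$ for the span of $e_1,\ldots,e_i$, and put $m=\mu(u)$.

\begin{lemma}\label{lem:flag}
There are programs $\pi_0,\ldots,\pi_{d-1}$ of length $m$ such that $\pi_i$ computes $u|_{T_i}$, and $z_j^{\pi_i}=z_j^{\pi_0}$ on $\R^i$ for all $i$ and $j$.
\end{lemma}
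\begin{proof}
Fix a representation \eqref{eq:normal}, and let $f_i=\Conv(0,e_1,\ldots,e_i)$. Let $\Pi_d$ be the set of choices $\pi_0$ with output $u|_{T_0}$. For $i=d-1,\ldots,1$, let $\Pi_i$ be the set of $\pi_0\in\Pi_{i+1}$ for which a program $\pi_i$ with the stated properties exists. We claim that the sets $X_{\pi_0}$ with $\pi_0\in\Pi_i$ cover $f_i$.

For $i=d$ this is Lemma~\ref{lem:cover}. For $i<d$ we have $f_i\subseteq f_{i+1}\cap T_i$. By induction and Lemma~\ref{lem:cover}, $f_i$ is covered by the sets $X_{\pi_0}\cap X_{\pi_i}$, where $\pi_0\in\Pi_{i+1}$ and $\pi_i$ has output $u|_{T_i}$. Those with nonempty interior in $f_i$ still cover it. For such a pair, the polynomials $z_j^{\pi_0}$ and $z_j^{\pi_i}$ agree on an open subset of $\R^i$, and hence on $\R^i$. This proves the claim, so $\Pi_1\neq\emptyset$.
\end{proof}

\begin{lemma}\label{lem:excess}
Let $\ell_j$, $j\in K$, be finitely many linear forms on a real vector space. Suppose that $\sum_{j\in K}c_j\ell_j^2=0$ with all $c_j\ne0$. For $J\subseteq K$, put
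\[
\rho(J)=\dim{\rm span}\{\ell_j:j\in J\},\qquad E(J)=\#J-2\rho(J).
\]
Then $E(J)\le E(K)$.
\end{lemma}
\begin{proof}
Give $\R^K$ the nondegenerate bilinear form $\sum_jc_js_jt_j$. The space $U$ of all vectors $(\ell_j(x))_{j\in K}$ has dimension $\rho(K)$, and $U\subseteq U^\perp$. Let $Z$ consist of the vectors of $U^\perp$ supported in $J$, so that $\dim Z=\#J-\rho(J)$. The space $U\cap Z$ embeds in the projection of $U$ to $\R^J$, which has dimension $\rho(J)$. Therefore
\[
\#K-\rho(K)=\dim U^\perp\ge\dim(U+Z)\ge\rho(K)+\#J-2\rho(J).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower2}]
Formula \eqref{eq:example} gives $m\le2d-1$. For the other inequality, take the programs of Lemma~\ref{lem:flag}. Let $\ell_j^{(i)}$ be the homogeneous linear part of $z_j^{\pi_i}$, and put $\ell_j=\ell_j^{(0)}$. Then $\ell_j^{(i)}=\ell_j$ on $\R^i$. Normalizing $\pi_i$ and comparing terms of degree two, we find
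\begin{equation}\label{eq:hess}
u|_{T_i}=\sum_{j=1}^mc_j^{(i)}\big(\ell_j^{(i)}\big)^2\qquad\text{for some }c^{(i)}\in\R^m.
\end{equation}

For $0\le i\le d-1$, let $\mathcal C_i$ be the linear space of all $c\in\R^m$ with $\sum_jc_j\ell_j^2=0$ on $\R^i$. Let $K_i$ be the union of the supports of its elements. Then
\[
K_{d-1}\subseteq\cdots\subseteq K_0=\{1,\ldots,m\}.
\]
Let $\rho_i$ and $E_i$ be the functions of Lemma~\ref{lem:excess} for the forms $\ell_j|_{\R^i}$. A generic element of $\mathcal C_i$ has support $K_i$, so
\begin{equation}\label{eq:mono}
E_i(J)\le E_i(K_i)\qquad\text{for all }J\subseteq K_i.
\end{equation}

First let $J=\supp c^{(0)}$. Since $u|_{T_0}=x_d^2$ vanishes on $\R^{d-1}$, we have $J\subseteq K_{d-1}$. Give $\R^J$ the nondegenerate form with weights $c_j^{(0)}$, and consider the map $x\mapsto(\ell_j(x))_{j\in J}$. By \eqref{eq:hess}, the image of $e_d$ is not isotropic, and the image of $\R^{d-1}$ is a totally isotropic subspace of its orthogonal complement. Hence $2\rho_{d-1}(J)\le\#J-1$, and \eqref{eq:mono} gives
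\[
E_{d-1}(K_{d-1})\ge1.
\]

Next let $1\le i\le d-1$. The polynomial $u|_{T_i}$ vanishes on $\R^i$, so $c^{(i)}\in\mathcal C_i$. Differentiating \eqref{eq:hess} in $x_{i+1}$ and restricting to $\R^i$ yields
\[
-x_i=2\sum_{j\in K_i}c_j^{(i)}\,\ell_j^{(i)}(e_{i+1})\,\ell_j\qquad\text{on }\R^i .
\]
Thus $x_i$ lies in the span of the forms $\ell_j|_{\R^i}$ with $j\in K_i$. The kernel of restriction from $\R^i$ to $\R^{i-1}$ is spanned by $x_i$, so $\rho_{i-1}(K_i)=\rho_i(K_i)-1$. By \eqref{eq:mono},
\[
E_{i-1}(K_{i-1})\ge E_{i-1}(K_i)=E_i(K_i)+2.
\]
It follows that $m=E_0(K_0)\ge1+2(d-1)$.
\end{proof}

\section{Representations of Lagrange elements of any order with few ReLU$^2$ neurons}\label{sec:high}
In this section, we give two constructions, one for high order and one for high dimension. We then compare them with lower bounds on a single element.

\paragraph{High order in a fixed dimension.}
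\begin{theorem}\label{thm:sharp}
For fixed $d$, we have $Q(d,k)\le(1+o(1))\sqrt{2N}$ as $k\to\infty$. At most $C(d,k)\,\#\T$ nonzero parameters are needed.
\end{theorem}

In view of \eqref{eq:bubble}, we need programs that stop depending on the target polynomial wherever a bubble function vanishes.

\begin{definition}
Let $\omega$ be a fixed polynomial. A family of programs of the same length, indexed by $P$, is \emph{anchored at $\omega$} if the residue of each $z_j$ modulo $\omega$ does not depend on $P$.
\end{definition}

The block method of Paterson and Stockmeyer~\cite{ps} has an anchored form. Let $x=(x_1,\ldots,x_n)$ and $B=\{0,\ldots,b-1\}^n$, and allow $\omega$ to involve further variables. For $P=\sum_\alpha P_\alpha x^\alpha$, we have
\begin{equation}\label{eq:block}
\omega P=\sum_{\beta\in\mathbb N^n}x^{b\beta}\cdot\Big(\sum_{a\in B}P_{b\beta+a}\,\omega x^a\Big).
\end{equation}
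Once the polynomials $\omega x^a$ and $x^{b\beta}$ are available, this takes one product for each cube $b\beta+B$ in use. The first factor is independent of $P$ and the second is a multiple of $\omega$, so both squarings are anchored. With $b=\lceil\sqrt{k+1}\,\rceil$, we obtain anchored programs of length $\mathcal O(k^{n/2})$ for all $\omega P$ with $P\in\mathbb P_k$.

This method does not reach the constant $\sqrt2$, because the squarings that produce the $\omega x^a$ carry no information about $P$, and the remaining ones are never reused. In the next lemma, almost every squaring serves both purposes. Reusing intermediate products in this way is in the spirit of Nechiporuk's work on Boolean circuits~\cite{nechiporuk}.

\begin{lemma}\label{lem:anchored}
Fix $d$, a polynomial $\omega\in\R[x_1,\ldots,x_d]$ and an integer $L\ge2$. As $k\to\infty$, the polynomials $\omega P$ with $P\in\mathbb P_k$ are computed by programs anchored at $\omega$ of length at most $(1+8/L+o(1))\sqrt{2N}$.
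\end{lemma}
\begin{proof}
Implied constants may depend on $d$, $\omega$ and $L$, and distances are measured in the $\ell^1$ norm. Let $b$ be the least multiple of $L$ with $p:=b^d\ge\sqrt{2N}/L$. Then $b$ has order $\sqrt k$ and $p\sim\sqrt{2N}/L$. Put $B=\{0,\ldots,b-1\}^d$ and $H=L!\,b$. For $a\in B$, let $\iota(a)\in\{0,\ldots,L-1\}$ be the residue of $a_1$ modulo $L$.

\emph{Step 1: the main squarings.}
Let $\zeta_{l,i}=x_1^{lb+iH}$ for $1\le l\le L$ and $0\le i<L$. Given real parameters $c=(c_{l,a,l',a'})$ and $\varepsilon$, define $s_{0,a}=x^a$ and, for $1\le l\le L$ and $a\in B$,
\[
w_{l,a}=x^a+\sum_{0\le l'<l}\ \sum_{a'\in B}c_{l,a,l',a'}\,s_{l',a'},\qquad
s_{l,a}=\zeta_{l,\iota(a)}w_{l,a}+\frac\varepsilon2\,\omega w_{l,a}^2 .
\]
We call $l$ the level of $c_{l,a,l',a'}$. If $\varepsilon\ne0$ and the $\zeta_{l,i}$ and $\zeta_{l,i}^2$ are available, each $\omega s_{l,a}$ costs one squaring:
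\begin{equation}\label{eq:onesquare}
\omega s_{l,a}=\frac{(\zeta_{l,\iota(a)}+\varepsilon\,\omega w_{l,a})^2-\zeta_{l,\iota(a)}^2}{2\varepsilon}.
\end{equation}
Since $L$ is fixed, there is $D=\mathcal O(b)$ with $D\ge LH$ that bounds the degree in $x$ of all $s_{l,a}$, for all values of the parameters.

\emph{Step 2: a tiling of the exponents.}
At $(c,\varepsilon)=(0,0)$, the polynomial $s_{l,a}$ is a monomial $\bar s_{l,a}$. Its exponent is $a+lbe_1$ plus a multiple of $He_1$. Let $A_l$ be the set of exponents of the $\bar s_{l',a'}$ with $l'<l$. Since $lb$ divides $H$, the set $A_l$ is a complete system of representatives of $\mathbb Z^d$ modulo
\[
\Gamma_l=lb\,\mathbb Z\times(b\,\mathbb Z)^{d-1}.
\]
Let $\Gamma_l'$ consist of the $\gamma\in\Gamma_l$ for which the residue of $\gamma_1$ modulo $LH$ lies in $[0,H)$. Then every $\alpha\in\mathbb Z^d$ can be written as
\begin{equation}\label{eq:tiling}
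\alpha=\gamma+(lb+iH)e_1+\eta,\qquad\gamma\in\Gamma_l',\quad0\le i<L,\quad\eta\in A_l.
\end{equation}

Cut the simplex $\{t\in\R^d:t\ge0,\ |t|\le k\}$ by hyperplanes $t_1={\rm const}$ into polytopes $\Delta_1,\ldots,\Delta_L$ whose volumes are in the ratio $1:2:\cdots:L$. Put $G_l=\Gamma_l'\cap\Delta_l$. The set $\Gamma'_l$ has density $1/(lLp)$ and periods $\mathcal O(b)=o(k)$, so
\[
\#G_l\sim\frac{2lN}{L(L+1)}\cdot\frac1{lLp}\sim\frac p{L+1}.
\]
For large $k$ we thus have $\#G_l\le p/L$. Fix an injection $a_l:G_l\to\{a\in B:\iota(a)=0\}$, and define
\[
R_l=\sum_{\gamma\in G_l}x^\gamma\sum_{i=0}^{L-1}\left(s_{l,a_l(\gamma)+ie_1}-\bar s_{l,a_l(\gamma)+ie_1}\right),\qquad R=\sum_{l=1}^LR_l.
\]

\emph{Step 3: choice of the parameters.}
Let $\Lambda_l$ be the set of integer points of $\Delta_l$ at distance greater than $D$ from $\partial\Delta_l$. Given $P\in\mathbb P_k$, let $\Phi_l(c,\varepsilon)$ be the vector of coefficients of $R-\varepsilon P$ at the exponents in $\Lambda_l$. The map $\Phi=(\Phi_1,\ldots,\Phi_L)$ is polynomial, and $\Phi(0,0)=0$.

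The exponents of $R_{l'}$ lie within distance $D$ of $\Delta_{l'}$, so $R_{l'}$ does not contribute to $\Phi_l$ when $l'\neq l$. Hence $\Phi_l$ depends only on $\varepsilon$ and the parameters of level at most $l$, and $\partial\Phi/\partial c$ is block triangular. At $(0,0)$,
\[
\frac{\partial R_l}{\partial c_{l,\,a_l(\gamma)+ie_1,\,l',\,a'}}=x^\gamma\,\zeta_{l,i}\,\bar s_{l',a'}.
\]
If $\alpha\in\Lambda_l$, the point $\gamma$ in \eqref{eq:tiling} is within distance $D$ of $\alpha$, and so belongs to $G_l$. Thus $x^\alpha$ is one of these derivatives. All diagonal blocks are therefore surjective, and so is $\partial\Phi/\partial c$ at $(0,0)$. By the implicit function theorem, there are $\varepsilon\ne0$ and $c$ with $\Phi(c,\varepsilon)=0$.

For these parameters, all exponents of $P-R/\varepsilon$ lie in the $D$-neighborhood $\Theta$ of $\bigcup_l\partial\Delta_l$. The set $\Theta$ is independent of $P$ and meets $\mathcal O((k/b)^{d-1})=\mathcal O(k^{(d-1)/2})$ cubes $b\beta+B$.

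\emph{Step 4: the program.}
We compute $\omega P=\omega R/\varepsilon+\omega(P-R/\varepsilon)$ in the following order.
\begin{enumerate}
\item Compute $\omega$, $x_1^{LH}$, all $\zeta_{l,i}$ and $\zeta_{l,i}^2$, and $\theta_l=\sum_i\zeta_{l,i}x_1^i$. Also compute $x^{b\beta}$ for each $\beta\in\mathbb N^d$ whose cube meets $\Theta$. By repeated squaring, this takes $\mathcal O(k^{(d-1)/2}\log k)=o(p)$ squarings.
\item Compute all $\omega x^a$ with $a\in B$. This takes at most $2p$ squarings.
\item Compute all $\omega s_{l,a}$ by \eqref{eq:onesquare}. This takes $Lp$ squarings.
\item For each of the at most $p$ pairs $(l,\gamma)$ with $\gamma\in G_l$, in order of increasing $\gamma_1$, form three products. The first is $x^\gamma=x^{\gamma-LHe_1}\cdot x_1^{LH}$; if $\gamma-LHe_1\notin G_l$, then $\gamma\in\Theta$ and $x^\gamma$ is already available. The second is $\theta_l\cdot\omega x^{a_l(\gamma)}=\omega\sum_i\bar s_{l,a_l(\gamma)+ie_1}$. The third is the term of $\omega R_l$ indexed by $\gamma$. This takes at most $6p$ squarings.
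\item Compute $\omega(P-R/\varepsilon)$ by \eqref{eq:block}, using the cubes that meet $\Theta$. This takes $o(p)$ squarings.
\end{enumerate}
The total length is at most $(L+8+o(1))p$. Each squared polynomial is a polynomial independent of $P$ plus a multiple of $\omega$, so the programs are anchored.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $\T$ be colored, and write $u$ as in \eqref{eq:bubble}. For $S=\{0,\ldots,d\}$, use Lemma~\ref{lem:anchored} in the variables $\lambda_1,\ldots,\lambda_d$, with
\[
\omega=\lambda_S=(1-\lambda_1-\cdots-\lambda_d)\lambda_1\cdots\lambda_d.
\]
For every other $S$, use \eqref{eq:block} with $\omega=\lambda_S$ and $n=\#S-1\le d-1$. These latter programs have total length $\mathcal O(k^{(d-1)/2})=o(\sqrt N)$.

On an element $T$, run the programs for the polynomials $P_{T_S}$ in a fixed order of the sets $S$. Since the $\lambda_i$ are affine on $T$, this is a program that computes $u|_T$. Now take two elements $T,T'$ and a set $S$. By \eqref{eq:dichotomy}, either they use the same program for $S$, or $\lambda_S=0$ on $T\cap T'$. In the second case, the two programs agree on $T\cap T'$ because they are anchored. Lemma~\ref{lem:glue}(b) therefore gives
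\[
Q(d,k)\le(1+8/L+o(1))\sqrt{2N},
\]
together with the parameter count. Since $L$ is arbitrary, the theorem follows.
\end{proof}

\paragraph{Reduction of any order to order two.}
When $d$ is large, we regard $u$ as a quadratic function on a complex of higher dimension. Call $\mathcal A\subset\mathbb N^{d+1}$ \emph{downward closed} if $0\le\beta'\le\beta\in\mathcal A$ implies $\beta'\in\mathcal A$.

\begin{theorem}\label{thm:sumset}
If $\mathcal A\subset\mathbb N^{d+1}$ is finite and downward closed, and $\mathbb T_k^d\subseteq\mathcal A+\mathcal A$, then $Q(d,k)\le4\,\#\mathcal A$.
\end{theorem}
\begin{proof}
Let $M=\#\mathcal A$, let $\T$ be colored, and let $u\in V_k(\T)$. For $\beta\ne0$ and a face $f$ with color set $\supp\beta$, put $\phi_f^\beta=\prod_{i\in\supp\beta}\phi_{v_i}^{\beta_i}$, where $v_i$ is the vertex of $f$ of color $i$. As in the product formula of \cite{hexu}, this function vanishes on the elements that do not contain $f$. On the other elements it equals $\lambda^\beta$. Define a map $y$ on $\Omega$ with coordinates
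\[
y_{f,\beta}=\phi_f^\beta/M\quad(\beta\in\mathcal A\setminus\{0\}),\qquad y_0=1-\sum_{f,\beta}y_{f,\beta}.
\]
Since $\mathcal A$ is downward closed, fewer than $2M$ squarings give all $\lambda^\beta$ with $\beta\in\mathcal A$. By Lemma~\ref{lem:glue}(a), the map $y$ is then obtained without further quadratic neurons.

The coordinates of $y$ are nonnegative and sum to one. On an element $T$, only $y_0$ and the $M-1$ coordinates $y_{f,\beta}$ with $f\subseteq T$ can be nonzero. So $y(T)$ lies in the simplex $Y_T$ spanned by the corresponding $M$ unit vectors. These simplices are faces of one standard simplex, and thus form an $(M-1)$-complex.

By \eqref{eq:bernstein}, $u$ is a linear combination of functions $\phi_f^\alpha$ with $\alpha\in\mathbb T_k^d$. Since $\alpha\in\mathcal A+\mathcal A$, each of these is a constant times a product of at most two coordinates of $y$. Hence $u=q\circ y$ for a polynomial $q$ of degree at most two. By Theorem~\ref{thm:upper2}, the restriction of $q$ to $\bigcup_TY_T$ needs at most $2(M-1)$ quadratic neurons.
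\end{proof}

\paragraph{Lower bounds on a single element.}
Part (a) of the next lemma is the usual parameter count~\cite{ps,ckw}. Part (b) combines this count with the familiar device of cutting a computation at half the degree; cf.~\cite{vsbr}.

\begin{lemma}\label{lem:count}
Let $m=Q(d,k)$.
\begin{enumerate}
\item[(a)] $m\ge\sqrt{2N}-d-2$.
\item[(b)] If $k=2h-1$ with $h\ge2$, then $mh^2\binom{d+h-2}{h-1}\ge\binom{d+k-1}{k}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:cover}, every $P\in\mathbb P_k$ is computed by a normalized program of length $m$. We use the fact that a polynomial map from $\R^s$ onto $\R^t$ requires $s\ge t$.

(a) The polynomial $z_j$ is specified by $d+j-1$ coefficients and the output by $d+m+1$. Hence $N\le1+2+\cdots+(d+m+1)\le(d+m+2)^2/2$.

(b) Let $z_{j,a}$ be the homogeneous part of $z_j$ of degree $a$. Let $\mathcal I$ be the ideal generated by the products $z_{j,a}z_{j,a'}$ with $1\le a,a'\le h-1$ and $a+a'\ge h$. By induction on $j$, all homogeneous parts of degree at least $h$ of $z_j$ and $z_j^2$ lie in $\mathcal I$. Indeed, such a part of $z_j$ is a combination of the corresponding parts of earlier squares. Such a part of $z_j^2$ is a sum of products $z_{j,a}z_{j,a'}$, each of which is a generator or has a factor of degree at least $h$.

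Every homogeneous $P$ of degree $k$ is therefore a sum of the generators multiplied by forms of degree at most $h-1$. It is thus a fixed polynomial expression in at most $mh^2$ forms of degree at most $h-1$. Each of these has at most $\binom{d+h-2}{h-1}$ coefficients, while $P$ has $\binom{d+k-1}k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) follows from Theorems~\ref{thm:upper2} and~\ref{thm:lower2}. Part (ii) follows from Theorem~\ref{thm:sharp} and Lemma~\ref{lem:count}(a).

For (iii), put $h=\lceil k/2\rceil$. Theorem~\ref{thm:sumset} with $\mathcal A=\{\beta:|\beta|\le h\}$ gives $Q(d,k)\le4\binom{d+1+h}{h}$. Since $Q(d,k)\ge1$, it suffices to prove the lower bound for large $d$. It follows from (i) when $k=2$, from Lemma~\ref{lem:count}(a) for even $k\ge4$, and from Lemma~\ref{lem:count}(b) for odd $k$.

The lower bound in (iv) is Lemma~\ref{lem:count}(a). For the upper bound, we use Lovett's cyclic splitting~\cite{lovett}. Put $r=\lceil(d+1)/2\rceil+1$. Let $\mathcal A$ consist of the $\beta$ with $|\beta|\le h$ that are supported in $r$ cyclically consecutive indices. This set is downward closed, so it suffices to show that each $\alpha$ with $|\alpha|=2h$ lies in $\mathcal A+\mathcal A$.

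Divide a circle into $d+1$ equal arcs, and spread the mass $\alpha_i$ evenly over the $i$-th arc. By continuity, some half circle has mass $h$. Let $\beta_i$ be the mass it receives from the $i$-th arc. Either all $\beta_i$ are integers or exactly two are not; in the latter case, round one up and the other down. Each half circle receives mass from at most $r$ consecutive arcs, so $\beta$ and $\alpha-\beta$ lie in $\mathcal A$. Finally, $\#\mathcal A\le(d+1)\binom{r+h}{h}$ and
\[
\binom{r+h}{h}^2\le\binom{2r+2h}{2h}\le\binom{d+k+5}{k+1}\le(d+k+5)^5N.
\]
Theorem~\ref{thm:sumset} now gives the claim.
\end{proof}

\section{An application to approximation by ReLU DNNs}\label{sec:app}
ReLU networks approximate elements of higher order by replacing each product with an approximate one. If this is done separately on each element, as in the one-dimensional construction of \cite{ops}, the size is of order $\#\T\cdot\log(1/\varepsilon)$. Sharing the products replaces this product by a sum.

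\begin{theorem}\label{thm:relu}
Let $\T$ be any simplicial mesh in $\R^d$, let $u\in V_k(\T)$, and let $0<\varepsilon<1/2$. There is a ReLU DNN $\widetilde u$ with at most $C(d,k)\left(\#\T+\log(1/\varepsilon)\right)$ nonzero parameters such that
\[
\|u-\widetilde u\|_{L^\infty(\Omega)}\le\varepsilon\,\|u\|_{L^\infty(\Omega)}.
\]
\end{theorem}
\begin{proof}
Let $\T$ be colored. By Lemma~\ref{lem:glue}(a), $\lambda=(\lambda_0,\ldots,\lambda_d)$ is a ReLU network with $\mathcal O(\#\T)$ parameters. Yarotsky~\cite{yarotsky} showed that multiplication on a bounded square is approximated to accuracy $\varepsilon$ by a ReLU network of bounded width and depth $\mathcal O(\log(1/\varepsilon))$. Hence, for each $\alpha\in\mathbb T_k^d$, there is such a network $m_\alpha$ with $|m_\alpha(t)-t^\alpha|\le\varepsilon$ on $[0,1]^{d+1}$. Put
\[
g_\alpha=\min\Big\{\relu(m_\alpha(\lambda)),\ \min_{i\in\supp\alpha}\lambda_i\Big\}.
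\]
Then $|g_\alpha-\lambda^\alpha|\le\varepsilon$, and $g_\alpha$ vanishes wherever $\lambda_i=0$ for some $i\in\supp\alpha$.

Define $\widetilde u|_T=\sum_\alpha c_{T,\alpha}g_\alpha$, with the coefficients of \eqref{eq:bernstein}. By \eqref{eq:dichotomy}, these pieces agree on common faces. Lemma~\ref{lem:glue}(a) with $g=(g_\alpha)$ then represents $\widetilde u$ with $\mathcal O(\#\T)$ further parameters. By equivalence of norms on the reference simplex, $\sum_\alpha|c_{T,\alpha}|\le C(d,k)\|u\|_{L^\infty(T)}$. Rescaling $\varepsilon$ completes the proof.
\end{proof}

\section{Concluding remarks}\label{sec:end}
In the networks of He and Xu, the ReLU neurons can carry all the dependence on the size of the mesh. The roles of the two activations cannot be exchanged. If only $r$ neurons have $a\ne0$, then the one-sided directional derivative of the network at a point is a piecewise linear function with at most $2^r$ distinct gradients. The nodal function at the center of a regular $\tau$-gon therefore requires $r\ge\log_2\tau$.

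Several questions remain. We have not decided whether $Q(d,2)$ equals $2d-1$ or $2d$ in general, and we have not determined the leading constant in Theorem~\ref{thm:main}(iii) for $k\ge3$. Our hidden layers depend on the target function, and we have neither minimized the depth nor bounded the weights. In particular, the construction in Lemma~\ref{lem:anchored} divides by a small parameter. It would be interesting to know whether the constant $\sqrt2$ can be attained by a numerically stable construction.

\begin{thebibliography}{99}
\bibitem{afw} D.~N. Arnold, R.~S. Falk and R. Winther. Geometric decompositions and local bases for spaces of finite element differential forms. \emph{Comput. Methods Appl. Mech. Engrg.} 198 (2009).
\bibitem{arora} R. Arora, A. Basu, P. Mianjy and A. Mukherjee. Understanding deep neural networks with rectified linear units. \emph{ICLR}, 2018.
\bibitem{ckw} X. Chen, N. Kayal and A. Wigderson. Partial derivatives in arithmetic complexity and beyond. \emph{Found. Trends Theor. Comput. Sci.} 6 (2011).
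\bibitem{hlxz} J. He, L. Li, J. Xu and C. Zheng. ReLU deep neural networks and linear finite elements. \emph{J. Comput. Math.} 38 (2020).
\bibitem{hexu} J. He and J. Xu. Deep neural networks and finite elements of any order on arbitrary dimensions. arXiv:2312.14276.
\bibitem{hoffman} A.~J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards} 49 (1952).
\bibitem{hjx} J. Hu, P. Jin and S. Xu. Exact representation of piecewise polynomial finite element functions by two-hidden-layer multilayer perceptrons. arXiv:2609.39856.
\bibitem{huxu} J. Hu and S. Xu. Exact neural representation of piecewise polynomials: optimal depth and function spaces. arXiv:2612.12557.
\bibitem{krat} S. Krat. \emph{Approximation problems in length geometry}. PhD thesis, The Pennsylvania State University, 2004.
\bibitem{longo} M. Longo, J.~A.~A. Opschoor, N. Disch, C. Schwab and J. Zech. De Rham compatible deep neural network FEM. \emph{Neural Networks} 165 (2023).
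\bibitem{lovett} S. Lovett. Computing polynomials with few multiplications. \emph{Theory Comput.} 7 (2011).
\bibitem{mcshane} E.~J. McShane. Extension of range of functions. \emph{Bull. Amer. Math. Soc.} 40 (1934).
\bibitem{nechiporuk} E.~I. Nechiporuk. On the complexity of schemes in some bases containing nontrivial elements with zero weights (in Russian). \emph{Problemy Kibernetiki} 8 (1962).
\bibitem{ops} J.~A.~A. Opschoor, P.~C. Petersen and C. Schwab. Deep ReLU networks and high-order finite element methods. \emph{Anal. Appl.} 18 (2020).
\bibitem{os} J.~A.~A. Opschoor and C. Schwab. Exponential expressivity of ReLU$^k$ neural networks on Gevrey classes with point singularities. arXiv:2403.02035.
\bibitem{ps} M.~S. Paterson and L.~J. Stockmeyer. On the number of nonscalar multiplications necessary to evaluate polynomials. \emph{SIAM J. Comput.} 2 (1973).
\bibitem{py} A. Petrunin and A. Yashinski. Piecewise distance preserving maps. \emph{St. Petersburg Math. J.} 27 (2016).
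\bibitem{vsbr} L.~G. Valiant, S. Skyum, S. Berkowitz and C. Rackoff. Fast parallel computation of polynomials using few processors. \emph{SIAM J. Comput.} 12 (1983).
\bibitem{yarotsky} D. Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} 94 (2017).
\bibitem{zalgaller} V.~A. Zalgaller. Isometric imbedding of polyhedra (in Russian). \emph{Dokl. Akad. Nauk SSSR} 123 (1958).
\end{thebibliography}

\end{document}
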